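# Narrowing the bounds on terminal wealth: risk, cost and stochastic dominance in constrained Black–Scholes markets

Claude

*Autonomous unpublished manuscript*

## Abstract

An investor in a Black–Scholes market with constant coefficients must keep the portfolio weights in a closed set containing the origin, and must finish between a lower and an upper bound on wealth. We ask what happens when these bounds are narrowed. First, the value function becomes more risk averse in the sense of Arrow and Pratt. Apart from ties, optimal allocations are therefore no more volatile than before in almost every state. Second, the expected utility lost by tightening both bounds is at most the sum of the losses from tightening each. These results hold for non-decreasing, upper semi-continuous utilities of sublinear power growth, and need neither concave utility nor convex constraints. Third, for convex constraints and strictly concave utilities, optimal terminal wealth decreases in the increasing convex order. The first and third results also cover an increase in the risk aversion of the utility, with or without bounds on wealth. They carry theorems of Xia and of Dybvig and Wang over to constrained investors who need not share a pricing kernel.

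**Keywords** Comparative statics · Allocation constraints · Terminal wealth constraints · Non-concave utility · Risk aversion · Stochastic dominance

**Mathematics Subject Classification** 91G10 · 93E20 · 60E15

## 1 Introduction

We study an expected utility maximizer who faces two restrictions at once. The portfolio weights have to lie in a set $K$, and terminal wealth has to lie in a corridor $[B_1,B_2]$. We ask whether a narrower corridor always makes this investor more careful, and how the two ends of the corridor interact.

Convex allocation constraints were treated through auxiliary markets by Cvitanić and Karatzas (1992). Lower bounds on terminal wealth were studied by Tepla (2001) and Korn (2005), and an upper bound by Donnelly et al. (2015). Escobar-Anel et al. (2022) combined these restrictions, admitted non-concave utilities, and found explicit solutions when $K$ is a convex cone. In their numerical study of an S-shaped utility, narrowing the corridor mostly reduces the risky allocation. They report an exception when the upper bound passes the concavification point. Such an exception is not implausible, since a Value-at-Risk constraint on terminal wealth can increase risk taking (Basak and Shapiro 2001).

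The existing comparison results concern changes of risk aversion in the sense of Pratt (1964). For smooth concave utilities and no constraints, Xia (2011) proved that Black–Scholes value functions inherit the order of risk aversion. Borell (2007) obtained related results on monotonicity in wealth. Dybvig and Wang (2012) showed that in a complete market the less risk averse investor has the larger terminal wealth in the increasing convex order. Beiglböck et al. (2012) extended this to continuous-time investors with a common dual minimizer, and to power utilities with conditionally independent returns. They also showed that the order fails in general incomplete markets, and left more general preferences as a challenge.

These arguments rely on a pricing kernel shared by both investors, or on the scaling of power utility. If $K$ is not a cone, the least favourable auxiliary market in general depends on the utility and on the corridor. If $K$ is bounded and the utility is not concave, concavification itself can fail (Dai et al. 2022). The closest tool we know of in a constrained setting is due to Kilianová and Ševčovič (2013). For smooth utilities and weights in a simplex, they derived a parabolic equation for the risk aversion of the value function and bounded its solution by the maximum principle. We start from a discrete version of their equation, in which a bound on wealth acts as a point of infinite risk aversion.

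For constant market coefficients, a closed set $K\ni 0$ and utilities as in Assumption 2.1, we obtain the following results.

- Narrower bounds or a more risk averse utility give a more risk averse value function (Theorem 4.1). For non-satiated investors this orders, apart from ties, the volatilities of any optimal strategies that exist (Theorem 4.3). No smoothness of the value function is assumed.
- The value is supermodular in the corridor. In other words, a lower cap makes every floor cheaper (Theorem 4.5).
- For convex $K$ and strictly concave utilities, the optimal terminal wealths are ranked in the increasing convex order (Theorem 4.7).

The last two results come from an inequality between four value functions (Lemma 3.2), for which we know of no precedent. We also show that the exception reported by Escobar-Anel et al. (2022) does not occur for the exact solution.

Section 2 sets up the problem and orders the investors. Section 3 proves two comparison results for a lattice version of the problem, and Sect. 4 transfers them to the Black–Scholes market. Section 5 contains two examples and Sect. 6 concludes. The approximation and regularity arguments are collected in the appendix.

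## 2 The portfolio optimization problem and the ordering of investors

Let $W$ be a $d$-dimensional Wiener process on $(\Omega,\mathcal F,\mathbb P)$, with its augmented filtration $(\mathcal F_t)$. The interest rate $r$, the drift vector $\mu$ and the invertible volatility matrix $\sigma$ are constant. Put $b=\mu-r\mathbb 1$ and $\gamma=\sigma^{-1}b$.

For a horizon $\tau>0$ we replace wealth $V$ by its forward value $X(t)=e^{r(\tau-t)}V(t)$. Then $X(\tau)=V(\tau)$ and

$$dX(t)=X(t)\,\pi(t)'\big(b\,dt+\sigma\,dW(t)\big). \tag{2.1}$$

A *strategy* consists of a progressively measurable $K$-valued process $\pi$ and a continuous solution $X\ge0$ of (2.1) with $\int_0^\tau\|X\pi\|^2dt<\infty$ a.s. Let $\mathbb Q$ be the measure with density $Z=\exp(-\gamma'W(\tau)-\frac12\|\gamma\|^2\tau)$. Under $\mathbb Q$, the process $X$ is a local martingale and a supermartingale. In particular zero is absorbing, and we set $\pi=0$ there. To *stop* a strategy means to switch to $\pi=0$.

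**Assumption 2.1**

(i) $K\subset\mathbb R^d$ is closed, $0\in K$ and $K\ne\{0\}$.

(ii) An *investor* is a pair $P=(U,J)$. The corridor is $J=[B_1,B_2]\cap\mathbb R$ with $0\le B_1<B_2\le\infty$. The utility $U:J\to[-\infty,\infty)$ is non-decreasing, right-continuous and finite on $J\setminus\{0\}$. It satisfies $U(x)\le C(1+x^\alpha)$ for some $C>0$ and $\alpha\in(0,1)$.

This assumption is in force throughout. For non-decreasing functions, right-continuity is the same as upper semi-continuity. We call $P$ *compact* if $0<B_1<B_2<\infty$. We call $P$ *non-satiated* if $U(x)<U(B_2)$ for all $x<B_2$, where $U(\infty)$ denotes the limit. For $x\in(B_1,B_2)$ the value function is

$$\Phi_P(\tau,x)=\sup\big\{\mathbb E[U(X(\tau))]\ :\ X(0)=x,\ X(\tau)\in J\text{ a.s.}\big\}. \tag{2.2}$$

**Lemma 2.2**

(i) *If $X(\tau)\ge B_1$, then $X\ge B_1$, and $X$ is constant after reaching $B_1$. If also $X(0)\le B_2$, then stopping at $B_2$ gives a terminal wealth in $J$ of at least $\min(X(\tau),B_2)$. Hence (2.2) may be restricted to $J$-valued processes $X$, and $\Phi_P$ is non-decreasing in $\tau$ and in $x$.*

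(ii) *For every strategy, every stopping time $S\le\tau$ and every $\theta>1$,*

$$\mathbb P\big(X(\tau)\le\theta X(S)\mid\mathcal F_S\big)\ge c_\theta:=(1-1/\theta)^2e^{-\|\gamma\|^2\tau}.$$

(iii) *The variables $U(X(\tau))^+$ in (2.2) are uniformly integrable for $x$ in bounded sets. Moreover, $\Phi_P$ is finite and $\Phi_P(\tau,x)\to U(B_1)$ as $x\downarrow B_1$.*

**Proof** Part (i) follows from the supermartingale property. For the monotonicity, hold cash for the extra time, or multiply $X$ by a constant and stop at $B_2$.

The event in (ii) has conditional $\mathbb Q$-probability at least $1-1/\theta$. The Cauchy–Schwarz inequality turns this into the stated bound.

For $\beta\in(\alpha,1)$, Hölder's inequality gives

$$\mathbb E[X(\tau)^\beta]\le x^\beta\,\mathbb E\big[Z^{-\beta/(1-\beta)}\big]^{1-\beta}. \tag{2.3}$$

This yields the uniform integrability, and finiteness follows because $\Phi_P(\tau,x)\ge U(x)$. Finally, $\mathbb E^{\mathbb Q}[X(\tau)-B_1]\le x-B_1$. So $X(\tau)\to B_1$ in probability as $x\downarrow B_1$, uniformly over strategies, and the right-continuity of $U$ gives the limit. □

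We compare investors by the three-point form of Pratt's (1964) criterion, which needs no derivatives.

**Definition 2.3** For non-decreasing real functions on a set $A\subset\mathbb R$, we write $\tilde f\succeq f$ on $A$ if

$$\big(\tilde f(x_3)-\tilde f(x_2)\big)\big(f(x_2)-f(x_1)\big)\le\big(\tilde f(x_2)-\tilde f(x_1)\big)\big(f(x_3)-f(x_2)\big) \tag{2.4}$$

for all $x_1<x_2<x_3$ in $A$. The investor $\tilde P=(\tilde U,\tilde J)$ is *more cautious* than $P=(U,J)$, written $\tilde P\succeq P$, if $\tilde J\subset J$ and $\tilde U\succeq U$ on $\tilde J\setminus\{0\}$.

Relation (2.4) survives pointwise limits and increasing changes of variable. If $f$ is continuous and strictly increasing on an interval, it says that $\tilde f=\phi\circ f$ with $\phi$ concave. Narrowing the corridor is the case $\tilde U=U$. The classical comparison of risk aversion is the case $\tilde J=J=[0,\infty)$.

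## 3 The lattice problem

Write $s(\pi)=\|\sigma'\pi\|$ for the volatility of an allocation, and let $a(\pi)=\pi'b-\frac12s(\pi)^2$. The generator of $z=\log X$ is

$$\mathcal L^\pi=a(\pi)\partial_z+\tfrac12s(\pi)^2\partial_{zz}.$$

We use its upwind discretization (Kushner and Dupuis 2001). For a mesh $h>0$ and $K_n=\{\pi\in K:\|\pi\|\le n\}$, set

$$q^\pm(\pi)=\frac{s(\pi)^2}{2h^2}+\frac{a(\pi)^\pm}{h},\qquad F(\delta_+,\delta_-)=\max_{\pi\in K_n}\big(q^+(\pi)\delta_+-q^-(\pi)\delta_-\big).$$

The function $F$ is Lipschitz and sublinear. It is non-decreasing in $\delta_+$ and non-increasing in $\delta_-$. It is also non-negative, because $0\in K$.

A *lattice solution* on $I=\{l,\dots,m\}\subset\mathbb Z$ is a solution $v(\tau)$, $\tau\ge0$, of

$$\dot v_i=F(v_{i+1}-v_i,\ v_i-v_{i-1})\quad(l<i<m),\qquad \dot v_l=\dot v_m=0. \tag{3.1}$$

It depends continuously on its data $v(0)$ and is non-decreasing in $\tau$. The monotonicity of $F$ gives the usual comparison principle: a subsolution of the interior equations stays below a solution if it does so at $\tau=0$ and at both ends of $I$.

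### 3.1 Propagation of risk aversion

**Lemma 3.1** *Strictly increasing data give a strictly increasing lattice solution. If $\tilde v$ and $v$ are lattice solutions on $\tilde I\subset I$ with non-decreasing data, and $\tilde v(0)\succeq v(0)$ on $\tilde I$, then $\tilde v(\tau)\succeq v(\tau)$ on $\tilde I$ for all $\tau$.*

**Proof** Let $\delta_i=v_{i+1}-v_i$. As long as all increments are positive, we have $\dot\delta_i\ge-\dot v_i\ge-(\max q^+)\delta_i$. Hence they remain positive.

Suppose first that both data are strictly increasing. Put $\rho_i=\delta_i/\delta_{i-1}$ for $l<i<m$, and define $\tilde\rho_i$ likewise. The relation $\tilde v\succeq v$ says that $\tilde\delta_i/\delta_i$ is non-increasing in $i$. Equivalently, $\tilde\rho_i\le\rho_i$ at the interior points of $\tilde I$.

Let $A_+(\rho)=F(\rho,1)$ and $A_-(\rho)=F(1,1/\rho)$. Both functions are non-negative, non-decreasing and locally Lipschitz on $(0,\infty)$. By homogeneity, $\dot v_i=\delta_{i-1}A_+(\rho_i)=\delta_iA_-(\rho_i)$. Therefore

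$$\frac{d}{d\tau}\log\rho_i=A_+(\rho_{i+1})+A_-(\rho_{i-1})-A_+(\rho_i)-A_-(\rho_i), \tag{3.2}$$

where a term is omitted if its index is an end of $I$. The same equation holds for $\tilde\rho$ on $\tilde I$.

Any term omitted for $\rho$ is also omitted for $\tilde\rho$. Any term omitted only for $\tilde\rho$ is non-negative. Let $e(\tau)$ be the maximum of $(\log\tilde\rho_i-\log\rho_i)^+$ over the interior points of $\tilde I$. On each bounded time interval, (3.2) gives $\dot e\le Le$ a.e. for some constant $L$. Since $e(0)=0$, we get $e\equiv0$. This is the comparison argument of Kamke (1932).

For general data, consider the vectors $(\delta_i,\tilde\delta_i)$ at $\tau=0$. By (2.4), the polar angles of the non-zero ones are non-increasing in $i$. Give each zero vector the length $\varepsilon$ and an angle that preserves this monotonicity. Then clip all angles to $[\varepsilon,\frac\pi2-\varepsilon]$, and add $\varepsilon$ to the increments of $v(0)$ outside $\tilde I$. The new data are strictly increasing and ordered, so the claim follows as $\varepsilon\downarrow0$. □

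### 3.2 A four-function inequality

**Lemma 3.2** *Let $v^0,\dots,v^3$ be lattice solutions with strictly increasing data on $I_0,\dots,I_3$. Suppose that for $j=1,2$,*

$$I_0\subset I_j\subset I_3,\qquad v^0(0)\succeq v^j(0)\text{ on }I_0,\qquad v^j(0)\succeq v^3(0)\text{ on }I_j.$$

*Let $\Delta=v^0+v^3-v^1-v^2$ on $I_0$. If $\Delta\ge0$ at $\tau=0$, and at both ends of $I_0$ for all $\tau$, then $\Delta\ge0$ everywhere.*

**Proof** We show that $\dot\Delta_i\ge0$ whenever $\Delta(\tau)$ attains its minimum at an interior point $i$. Then $\Delta+\varepsilon(1+\tau)$ can have no first zero, which proves the lemma.

Let $p^k=(v^k_{i+1}-v^k_i,\ v^k_i-v^k_{i-1})\in(0,\infty)^2$. By Lemma 3.1, the vectors $p^1$ and $p^2$ lie in the convex cone spanned by $p^0$ and $p^3$. Decompose both and use the sublinearity of $F$. This gives $c_0,c_3\ge0$ with

$$p^1+p^2=c_0p^0+c_3p^3,\qquad F(p^1)+F(p^2)\le c_0F(p^0)+c_3F(p^3).$$

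Since $i$ is a minimum point, the vector

$$p:=(1-c_0)p^0+(1-c_3)p^3=(\Delta_{i+1}-\Delta_i,\ \Delta_i-\Delta_{i-1})$$

has a non-negative first entry and a non-positive second entry. So $1-c_0$ and $1-c_3$ are neither both positive nor both negative.

Suppose $1-c_0\le0\le1-c_3$. Let $\ell(\delta_+,\delta_-)=q^+\delta_+-q^-\delta_-$ be a linear form attaining the maximum in $F(p^0)$. Then

$$\dot\Delta_i\ge(1-c_0)F(p^0)+(1-c_3)F(p^3)\ge(1-c_0)\ell(p^0)+(1-c_3)\ell(p^3)=\ell(p)\ge0.$$

In the other case, use a form attaining the maximum in $F(p^3)$. □

### 3.3 Approximation of the value function

For a compact investor $P$, let $v^{n,h}$ be the lattice solution with

$$l=\lceil h^{-1}\log B_1\rceil,\qquad m=\lceil h^{-1}\log B_2\rceil,\qquad v_i^{n,h}(0)=U\big(\min(e^{ih},B_2)\big). \tag{3.3}$$

If $\tilde P\succeq P$, their data satisfy the hypothesis of Lemma 3.1. Indeed, on $\tilde I$ both utilities are evaluated at the same points, except that $U$ may be evaluated further to the right at the last index. This can only increase the right-hand side of (2.4).

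**Lemma 3.3** *Let $P$ be compact and let $x\in(B_1,B_2)$ be a continuity point of $\Phi_P(\tau,\cdot)$. Then*

$$\lim_{n\to\infty}\limsup_{h\downarrow0}\Big|v^{n,h}_{\lceil h^{-1}\log x\rceil}(\tau)-\Phi_P(\tau,x)\Big|=0.$$

**Lemma 3.4** *Let $P$ be any investor and put $P^k=(U,J\cap[1/k,k])$. As $k\to\infty$, we have $\Phi_{P^k}(\tau,x)\uparrow\Phi_P(\tau,x)$ at every continuity point $x\in(B_1,B_2)$ of $\Phi_P(\tau,\cdot)$. The value functions of $(U,J\cap[0,k])$ converge to $\Phi_P(\tau,\cdot)$ locally uniformly.*

Both lemmas are proved in the appendix.

## 4 Comparing fully constrained investors

### 4.1 Indirect risk aversion

**Theorem 4.1** (Order of the Value Functions) *Let $\tau>0$.*

(i) *For every investor $P$, the function $\Phi_P(\tau,\cdot)$ is continuous on $(B_1,B_2)$. If $P$ is non-satiated, its lower right derivative is positive at every point.*

(ii) *If $\tilde P\succeq P$, then $\Phi_{\tilde P}(\tau,\cdot)\succeq\Phi_P(\tau,\cdot)$ on $(\tilde B_1,\tilde B_2)$. For non-satiated $P$, this means that $\Phi_{\tilde P}(\tau,\cdot)$ is a concave transform of $\Phi_P(\tau,\cdot)$.*

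**Proof** *Step 1: right-continuous versions.* Monotone functions have countably many jumps. Lemmas 3.1, 3.3 and 3.4 therefore give (2.4) for the value functions at all triples avoiding a countable set. Hence (ii) holds for the right-continuous versions of the value functions. It remains to prove (i).

*Step 2: the goal-reaching investor.* Let $G_B=(1_{\{x\ge B\}},[0,B])$, the objective studied by Browne (1999). By scaling, $\Phi_{G_B}(\tau,Be^z)$ does not depend on $B$. Let $g(z)$, $z<0$, be its right-continuous version.

Lemma 2.2 gives $g<1$ and $g(-\infty)=0$. A constant non-zero allocation, stopped at the goal, gives $g>0$ and $g(0-)=1$.

For $\eta>0$ we have $G_1\succeq G_{e^\eta}$, since the second utility vanishes on $[0,1]$. Step 1 yields $g\succeq g(\cdot-\eta)$ on $(-\infty,0)$. In (2.4), take $x_2=z$ and $x_3=z+\eta<0$, and let $x_1\to-\infty$. We obtain

$$g(z+\eta)\,g(z-\eta)\le g(z)^2.$$

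So $\log g$ is monotone and midpoint concave, hence concave. It does not attain its supremum. Thus $g$ is continuous, with positive and finite one-sided derivatives.

*Step 3: finite upper bounds.* If $B_2<\infty$, then $P\succeq G_{B_2}$, because the left-hand side of (2.4) vanishes. By Step 1, the right-continuous version of $\Phi_P(\tau,\cdot)$ equals $\phi(g(\log(x/B_2)))$ for a concave $\phi$ on an open interval. This version is continuous, and therefore so is the monotone function $\Phi_P(\tau,\cdot)$.

Let $P$ also be non-satiated. Lemma 2.2(ii) gives $\Phi_P(\tau,x)<U(B_2)$. On the other hand, $\Phi_P(\tau,B_2-)=U(B_2)$. To see this, fix $x_0\in(B_1,B_2)$ and stop a constant non-zero allocation on leaving $(x_0,B_2)$. So $\phi$ does not attain its supremum, and its one-sided derivatives are positive.

*Step 4: $B_2=\infty$.* Continuity follows from Step 3 and the locally uniform convergence in Lemma 3.4.

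Let $P$ be non-satiated and fix $x$. Choose $c\in(U(x),U(\infty))$ and put $k=\min\{y:U(y)\ge c\}$. Then $\tilde P=(U,[B_1,k])$ is non-satiated, $k>x$ and $\tilde P\succeq P$. By Step 3,

$$\Phi_P(\tau,x)\ge\Phi_{\tilde P}(\tau,x)>U(B_1).$$

Lemma 2.2(iii) provides $x_1<x$ with $\Phi_P(\tau,x_1)<\Phi_P(\tau,x)$. Apply (2.4) to the two value functions with $x_2=x$, divide by $x_3-x$, and let $x_3\downarrow x$. The right derivative of $\Phi_{\tilde P}$ at $x$ is positive, so the lower right derivative of $\Phi_P$ is positive too. □

### 4.2 Optimal allocation

To pass from value functions to strategies, we need only the following weak regularity. Its proof is deferred to the appendix.

**Lemma 4.2** *Let $v(\tau,z)=\Phi_P(\tau,e^z)$ on $(0,\infty)\times(\log B_1,\log B_2)$.*

(i) *At every point, $v(\tau-\eta,z-\eta)\to v(\tau,z)$ as $\eta\downarrow0$.*

(ii) *For every $\pi\in K$, we have $v_\tau-\mathcal L^\pi v\ge0$ in the sense of distributions.*

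(iii) *The distributions $v_\tau$, $v_z$ and $v_{zz}$ are Radon measures. At almost every point, $v(\tau,\cdot)$ has a second-order Taylor expansion, with derivatives equal to the densities of the absolutely continuous parts of $v_z$ and $v_{zz}$.*

For a non-satiated investor, the relative risk aversion

$$R_P(\tau,x)=-\frac{x\,\partial_{xx}\Phi_P(\tau,x)}{\partial_x\Phi_P(\tau,x)}$$

is thus defined almost everywhere. It may be negative. For $R\in\mathbb R$ put

$$M(R)=\operatorname*{argmax}_{\pi\in K}\Big(\pi'b-\tfrac12R\,s(\pi)^2\Big).$$

**Theorem 4.3** (Order of the Optimal Allocations) *Let $\tilde P\succeq P$ be non-satiated investors. There is a Borel null set $N\subset(0,\infty)^2$ with the following properties, where $\mathcal G_P=\big((0,\infty)\times(B_1,B_2)\big)\setminus N$ and $\mathcal G_{\tilde P}$ is defined likewise.*

(i) *$R_{\tilde P}\ge R_P$ on $\mathcal G_{\tilde P}$.*

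(ii) *Every strategy that is optimal for $P$, with any horizon $T$ and any initial wealth in $(B_1,B_2)$, satisfies for a.e. $(t,\omega)$*

$$\pi(t)\in M\big(R_P(T-t,X(t))\big)\ \text{ if }(T-t,X(t))\in\mathcal G_P,\qquad\pi(t)=0\ \text{ otherwise.}$$

*The same holds for $\tilde P$.*

(iii) *At each point of $\mathcal G_{\tilde P}$, either $R_{\tilde P}=R_P$, so that both investors choose from the same set, or*

$$s(\tilde\pi)\le s(\pi)\quad\text{for all }\tilde\pi\in M(R_{\tilde P}),\ \pi\in M(R_P). \tag{4.1}$$

*If $K$ is convex and $R_{\tilde P}>0$, then (4.1) holds in both cases.*

**Proof** We smooth the value function by convolution, a device familiar from Krylov (2000). Let $\kappa$ be a smooth probability density supported in $(0,1)^2$, and set

$$v^\eta(\tau,z)=\iint v(\tau-\eta y_1,z-\eta y_2)\,\kappa(y_1,y_2)\,dy_1dy_2.$$

By Lemma 4.2(i) and monotonicity, $v^\eta\to v$ at every point. By the differentiation theorem for measures, $(v^\eta_\tau,v^\eta_z,v^\eta_{zz})$ converges a.e. to the densities $(u_0,u_1,u_2)$ of $(v_\tau,v_z,v_{zz})$. Choose $N$ so that this convergence and the expansion in Lemma 4.2(iii) hold outside $N$ for both investors. There we have $u_1>0$ by Theorem 4.1(i), and $R_P=1-u_2/u_1$.

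(i) Apply Theorem 4.1(ii) at the points $z-\eta$, $z$, $z+\eta$. The terms of order $\eta^2$ in (2.4) cancel, and those of order $\eta^3$ give $\tilde u_2u_1\le\tilde u_1u_2$.

(ii) An optimal $X$ is constant after reaching $B_1$. If it reaches $B_2$, then $X(T)=B_2$, since otherwise stopping would be strictly better. The supermartingale property then forces $X$ to stay at $B_2$. So $\pi=0$ once either bound is reached.

Let $S\le T-\varepsilon$ be a stopping time up to which $X$ stays in a compact subset of $(B_1,B_2)$ and $\int\|\pi\|^2dt$ stays bounded. Countably many such times exhaust the period before $T$ in which neither bound has been reached. Conditionally on $\mathcal F_S$, the rest of the strategy is admissible for the horizon $T-S$; this is the pseudo-Markov property, see Claisse et al. (2016). Optimality therefore gives

$$v(T,\log X(0))=\mathbb E[U(X(T))]\le\mathbb E\big[v(T-S,\log X(S))\big]. \tag{4.2}$$

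For small $\eta$, Itô's formula yields

$$\mathbb E\int_0^S\big(v^\eta_\tau-\mathcal L^{\pi(t)}v^\eta\big)(T-t,\log X(t))\,dt=v^\eta(T,\log X(0))-\mathbb E\big[v^\eta(T-S,\log X(S))\big].$$

The integrand is non-negative by Lemma 4.2(ii). By bounded convergence and (4.2), both sides tend to zero.

On $\mathcal G_P$ we have, for every $\pi\in K$,

$$0\le v^\eta_\tau-\mathcal L^\pi v^\eta\ \longrightarrow\ u_0-u_1\Big(\pi'b-\tfrac12R_P\,s(\pi)^2\Big).$$

By Fatou's lemma, this limit vanishes at $\pi=\pi(t)$ for a.e. $(t,\omega)$ with $t<S$ and $(T-t,X(t))\in\mathcal G_P$. Hence $\pi(t)\in M(R_P)$ there.

It remains to treat the times spent in $N$. Under $\mathbb Q$, the process $X$ stopped at $S$ is a bounded stochastic integral. Krylov's estimate (Krylov 1980, Sect. 2.2) states that

$$\mathbb E^{\mathbb Q}\int_0^SX(t)\,s(\pi(t))\,f(t,X(t))\,dt\le C\|f\|_{L^2(\mathbb R^2)}$$

for all Borel $f\ge0$. Taking $f(t,x)=1_N(T-t,x)$ shows that $\pi(t)=0$ at almost all such times.

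(iii) Adding the two inequalities that express the optimality of $\pi$ and $\tilde\pi$ gives

$$(R_{\tilde P}-R_P)\big(s(\pi)^2-s(\tilde\pi)^2\big)\ge0.$$

For convex $K$ and $R>0$, the set $M(R)$ is a singleton. □

**Remark 4.4** Ties matter for at most countably many values of $R$. Indeed, the last display shows that the sets $s(M(R))$ are ordered, so only countably many of them contain two points. The theorem does not assert that an optimal strategy exists. It does identify the boldest investor in a bounded corridor $J$, since $(U,J)\succeq(1_{\{x\ge B_2\}},J)$ for every $U$.

### 4.3 The joint cost of the two bounds

**Theorem 4.5** (Supermodularity in the Corridor) *Let $J_1$ and $J_2$ be corridors with a common interior point $x$, and let $(U,J_1\cup J_2)$ be an investor. Write $\Phi(J)=\Phi_{(U,J)}(\tau,x)$. Then*

$$\Phi(J_1)+\Phi(J_2)\le\Phi(J_1\cap J_2)+\Phi(J_1\cup J_2).$$

**Proof** Put $J_0=J_1\cap J_2$ and $J_3=J_1\cup J_2$. By Lemma 3.4 and Theorem 4.1(i), we may assume that all four investors are compact. Adding $\varepsilon$ times the identity to $U$ changes the values by $O(\varepsilon)$, so we may assume that $U$ is strictly increasing. Nested corridors give equality. We therefore suppose that $J_1$ has both the higher floor and the higher cap.

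Let $v^0,\dots,v^3$ be the lattice solutions (3.3) for $J_0,\dots,J_3$, with $h$ small. They satisfy the order hypotheses of Lemma 3.2. On $I_0$, the data of $v^0$ and $v^2$ agree, and so do those of $v^1$ and $v^3$. Hence $\Delta(0)=0$.

The solution $v^3$ is non-decreasing in $\tau$ and has the largest data. The comparison principle thus gives $v^3\ge v^1$ and $v^3\ge v^2$. At the left end of $I_0$ we have $v^0=v^1$, and at the right end we have $v^0=v^2$. So $\Delta\ge0$ at both ends. Lemmas 3.2 and 3.3 complete the proof. □

For $B_1<\tilde B_1<x<\tilde B_2<B_2$, the theorem reads

$$\Phi([B_1,\tilde B_2])-\Phi([\tilde B_1,\tilde B_2])\ \le\ \Phi([B_1,B_2])-\Phi([\tilde B_1,B_2]).$$

Raising the guarantee thus costs no more expected utility under a low cap than under a high one. Equivalently, the loss from tightening both bounds is at most the sum of the two separate losses.

### 4.4 Optimal terminal wealth

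Fix the horizon $\tau$ and the initial wealth $x$. A *maximizing sequence* for $P$ is a sequence of admissible terminal wealths whose expected utilities tend to $\Phi_P(\tau,x)$.

**Lemma 4.6** *Let $K$ be convex and $U$ strictly concave. Then all maximizing sequences for $P$ converge in probability to the same limit $D_P$. In particular, every optimal strategy has terminal wealth $D_P$.*

**Proof** The admissible terminal wealths form a convex set, which is bounded in $L^1(\mathbb Q)$ and hence in probability. For two maximizing sequences $\xi_j$ and $\xi'_j$, it follows that

$$\mathbb E\Big[U\Big(\frac{\xi_j+\xi_j'}2\Big)-\frac{U(\xi_j)+U(\xi_j')}2\Big]\to0.$$

The integrand is non-negative. It is bounded away from zero where $|\xi_j-\xi'_j|\ge\varepsilon$ and $\xi_j,\xi_j'\le1/\varepsilon$. So $\xi_j-\xi'_j\to0$ in probability. Applied to subsequences, this shows that every maximizing sequence is Cauchy in probability. □

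In the spirit of Diamond and Stiglitz (1974), we first compare the distributions of utility and then those of wealth.

**Theorem 4.7** (Order of the Optimal Terminal Wealths) *Let $K$ be convex, let $\tilde P\succeq P$ have strictly concave utilities, and let $x\in(\tilde B_1,\tilde B_2)$. Then*

$$\mathbb E\big[(U(D_{\tilde P})-c)^+\big]\le\mathbb E\big[(U(D_P)-c)^+\big]\quad\text{for all }c\in\mathbb R. \tag{4.3}$$

*Consequently, $\mathbb E[f(D_{\tilde P})]\le\mathbb E[f(D_P)]$ for every non-decreasing convex $f:[0,\infty)\to\mathbb R$, the value $+\infty$ being allowed.*

**Proof** Both utilities are continuous and strictly increasing. On $\tilde J\setminus\{0\}$ we have $\tilde U=\phi\circ U$ with $\phi$ concave and increasing. Put $\psi(u)=(u-c)^+$.

*Step 1: compact investors with $\phi'\ge1$.* For $\varepsilon>0$ consider

$$P_0=\tilde P,\qquad P_1=(\tilde U+\varepsilon\psi(U),\tilde J),\qquad P_2=P,\qquad P_3=(U+\varepsilon\psi(U),J).$$

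As functions of $U$, the four utilities have slopes $\phi'$, $\phi'+\varepsilon\psi'$, $1$ and $1+\varepsilon\psi'$. The ratios

$$\frac{\phi'}{\phi'+\varepsilon\psi'},\qquad\phi',\qquad\frac{\phi'+\varepsilon\psi'}{1+\varepsilon\psi'}=1+\frac{\phi'-1}{1+\varepsilon\psi'},\qquad\frac1{1+\varepsilon\psi'}$$

are all non-increasing. Hence $P_0\succeq P_j\succeq P_3$ for $j=1,2$.

Let $v^0,\dots,v^3$ be the corresponding lattice solutions. The function $\chi(u)=u+\varepsilon\psi(u)$ is convex and increasing. By the homogeneity and monotonicity of $F$, for a.e. $\tau$,

$$\frac d{d\tau}\chi(v^2_i)\le F\big(\chi(v^2_{i+1})-\chi(v^2_i),\ \chi(v^2_i)-\chi(v^2_{i-1})\big).$$

The comparison principle gives $v^3\ge\chi(v^2)$. Therefore, on $I_0$,

$$v^3(\tau)-v^2(\tau)\ge\varepsilon\psi(v^2(\tau))\ge\varepsilon\psi(v^2(0))\ge v^1(0)-v^0(0).$$

So $\Delta\ge0$ at $\tau=0$, and also at both ends of $I_0=I_1$, where $v^0$ and $v^1$ are constant. Lemmas 3.2 and 3.3 yield

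$$\Phi_{P_1}-\Phi_{\tilde P}\le\Phi_{P_3}-\Phi_P. \tag{4.4}$$

Inserting a maximizing sequence for $\tilde P$ into $P_1$ shows that the left-hand side is at least $\varepsilon\,\mathbb E[\psi(U(D_{\tilde P}))]$. If $\xi_\varepsilon$ is $\varepsilon^2$-optimal for $P_3$, the right-hand side is at most $\varepsilon\,\mathbb E[\psi(U(\xi_\varepsilon))]+\varepsilon^2$. As $\varepsilon\downarrow0$, the $\xi_\varepsilon$ are maximizing for $P$ and so converge to $D_P$ in probability. Dividing (4.4) by $\varepsilon$ gives (4.3) by bounded convergence.

*Step 2: compact investors.* Step 1 applies to $\tilde P_j=(U+j\tilde U,\tilde J)$ and $P$. Choose a $1/j$-optimal terminal wealth for $\tilde P_j$ within distance $1/j$ of $D_{\tilde P_j}$, in a metric for convergence in probability. Since $U$ is bounded, these terminal wealths are maximizing for $\tilde P$. Hence $D_{\tilde P_j}\to D_{\tilde P}$ in probability, and (4.3) follows.

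*Step 3: general investors.* Step 2 applies to the truncations $\tilde P^k\succeq P^k$. By Lemma 3.4 and the argument just given, $D_{P^k}\to D_P$ and $D_{\tilde P^k}\to D_{\tilde P}$ in probability. The bound (2.3) passes to these variables by Fatou's lemma. So (4.3) follows by uniform integrability.

Finally, $f\circ U^{-1}$ is continuous, convex, non-decreasing and bounded below. It is therefore a constant plus an integral of the functions $(\cdot-c)^+$ against a positive measure. Tonelli's theorem gives the last claim. □

**Remark 4.8** With $J=\tilde J=[0,\infty)$, this is the increasing convex order of Dybvig and Wang (2012), now under any closed convex constraint containing the origin, such as a borrowing limit. Under decreasing absolute risk aversion, those authors also order the centred terminal wealths in the convex order. We make no such claim here.

## 5 Examples

The first example covers the numerical study in Sect. 5.3 of Escobar-Anel et al. (2022). The market is complete, so a single-crossing argument as in Dybvig and Wang (2012) makes the monotonicity strict.

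**Example 5.1** (No Allocation Constraints) Let $d=1$, $K=\mathbb R$, $\sigma>0$ and $\gamma>0$. Let $U$ be strictly increasing on $[0,\infty)$, and fix the horizon $T$ and the initial forward wealth $x$. Then the optimal initial allocation is strictly decreasing in $B_1\in[0,x)$ and strictly increasing in $B_2\in(x,\infty]$.

**Proof** Let $\mathcal I(y)$ be the smallest maximizer of $U(\xi)-y\xi$ over $\xi\in J$. It is non-increasing, with limits $B_2$ at $0$ and $B_1$ at $\infty$. The variable $\zeta=(W(T)+\gamma T)/\sqrt T$ is standard normal under $\mathbb Q$.

By the Lagrangian argument of Escobar-Anel et al. (2022, Theorems 3.5 and 5.14), the optimal terminal wealth is

$$f(\zeta)=\mathcal I\big(ye^{-\gamma\sqrt T\zeta}\big),$$

where $y$ is determined by $\mathbb E^{\mathbb Q}[f(\zeta)]=x$. Differentiating the Gaussian kernel shows that the replicating allocation is

$$\pi(0)=\frac{\mathbb E^{\mathbb Q}[\zeta f(\zeta)]}{x\sigma\sqrt T}.$$

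Lower the cap to $\tilde B_2$. Then $\tilde{\mathcal I}\le\mathcal I$, with equality wherever $\mathcal I\le\tilde B_2$. The budget condition forces $\tilde y<y$. Hence $\tilde f\ge f$ where $f\le\tilde B_2$, and $\tilde f<f$ where $f>\tilde B_2$. These two sets are half-lines meeting at some $\zeta_0$. Since $f(\zeta)$ and $\tilde f(\zeta)$ have the same $\mathbb Q$-mean,

$$\mathbb E^{\mathbb Q}\big[\zeta(f-\tilde f)(\zeta)\big]=\mathbb E^{\mathbb Q}\big[(\zeta-\zeta_0)(f-\tilde f)(\zeta)\big]>0.$$

If instead the floor is raised to $\tilde B_1$, then $\tilde y>y$. Now $\tilde f>f$ where $f<\tilde B_1$, and $\tilde f\le f$ elsewhere. The same inequality results. □

The increase near the concavification point reported for Fig. 4 of Escobar-Anel et al. (2022) is therefore not a property of the exact solution. It presumably comes from the simulation and smoothing used to produce that figure.

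The second example shows that the monotonicity of allocations can fail when the market coefficients are bounded but random.

**Example 5.2** (Random Coefficients) Let $d=1$, $K=\mathbb R$, $r=0$, $\sigma=1$ and $T=2$. Let $\mu=0$ on $[0,1]$. On $(1,2]$, let $\mu=1$ if $W(1)>0$ and $\mu=2$ otherwise. Take the linear utility on $[0,B_2]$, and write $\mathcal N$ for the standard normal distribution function. The optimal initial allocation is zero for $B_2=x/\mathcal N(-3/2)$ and strictly positive for every smaller $B_2>x$.

**Proof** Let $Z$ be the density of the martingale measure in this market. By the Neyman–Pearson lemma, the optimal terminal wealth is $B_21_{\{-\log Z>k\}}$ for some $k$. In the two regimes, the conditional $\mathbb Q$-probabilities of this event are

$$p_1=\mathcal N\big(-k-\tfrac12\big),\qquad p_2=\mathcal N\big(-\tfrac k2-1\big).$$

The budget condition is $x=B_2(p_1+p_2)/2$, so $k$ increases strictly with $B_2$. For $t<1$,

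$$X(t)=B_2\Big(p_2+(p_1-p_2)\,\mathcal N\big(W(t)/\sqrt{1-t}\big)\Big).$$

Thus $\pi(0)=B_2(p_1-p_2)\mathcal N'(0)/x$. This vanishes at $k=1$, which corresponds to $B_2=x/\mathcal N(-3/2)$, and it is positive for $k<1$. □

## 6 Conclusion

With constant market coefficients, a bound on terminal wealth acts like infinite risk aversion at one wealth level, and dynamic programming preserves the order of risk aversion. This holds for every closed allocation constraint that permits holding cash, and for utilities that need not be concave or continuous. The four-function inequality adds two conclusions. The costs of a floor and a cap are subadditive. For convex constraints and strictly concave utilities, optimal terminal wealths are ranked in the increasing convex order. Example 5.2 shows that the monotonicity of allocations does not extend to general random coefficients. We leave open which markets with random coefficients retain it.

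## 7 Appendix A

**Proof of Lemma 3.3** Write $z_j=\log B_j$, $u(z)=U(e^z)$ and $v(z)=\Phi_P(\tau,e^z)$.

We use the following classical result. For a bounded Lipschitz function $w$ on $\mathbb R$, let $w_n(t,z)$ be the supremum of $\mathbb E[w(\log X(t))]$ over $K_n$-valued strategies with $X(0)=e^z$ and no bounds on wealth. Then $w_n$ is the unique bounded continuous viscosity solution of

$$\partial_tw_n=\max_{\pi\in K_n}\mathcal L^\pi w_n,\qquad w_n(0,\cdot)=w.$$

The interior equations of (3.1), posed on all of $\mathbb Z$ with data $w(ih)$, form a monotone, stable and consistent scheme. Their bounded solution converges to $w_n$ locally uniformly on $[0,\infty)\times\mathbb R$ as $h\downarrow0$. See Barles and Souganidis (1991) and Fleming and Soner (2006, Chaps. V and IX).

*Choice of $w$.* Fix $\eta>0$ and a constant $L\ge-u(z_1)$. Put $\hat u(z)=u(\min(z,z_2))$ for $z\ge z_1$, and $\hat u(z)=-L$ for $z<z_1$. Define

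$$w(z)=\frac1\eta\int_\eta^{2\eta}\hat u(z-y)\,dy.$$

Then $w$ is bounded and Lipschitz, $w\le\hat u\le w(\cdot+2\eta)$, and $w=-L$ on $(-\infty,z_1+\eta]$.

Let $c=c_\theta$ be the constant of Lemma 2.2(ii) for $\theta=e^{\eta/2}$. Choose $L$ so large that $-cL+(1-c)u(z_2)\le u(z_1)-1$. For every strategy and all stopping times $S\le t\le\tau$, we then have

$$\mathbb E\big[w(\log X(t))\mid\mathcal F_S\big]\le u(z_1)-1\quad\text{on }\{\log X(S)\le z_1+\eta/2\}. \tag{7.1}$$

*Comparison with $v$.* Start a $K_n$-valued strategy at log-wealth $z\in(z_1,z_2)$. Let $S$ be the minimum of $\tau$ and its exit time from $(z_1,z_2)$. By (7.1) and $w\le\hat u\le u(z_2)$,

$$\mathbb E\big[w(\log X(\tau))\mid\mathcal F_S\big]\le u(\log X(S)).$$

The strategy stopped at $S$ is admissible for $P$. Hence

$$w_n(\tau,z)\le v(z). \tag{7.2}$$

Conversely, take a $J$-valued strategy starting at log-wealth $z-2\eta>z_1$. Since $X\ge B_1>0$, we have $\int_0^\tau\|\pi\|^2dt<\infty$. Start the allocations $\pi1_{\{\|\pi\|\le n\}}$ at log-wealth $z$. Their terminal log-wealths converge in probability to $\log X(\tau)+2\eta$. Because $w(\cdot+2\eta)\ge\hat u$, it follows that

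$$\liminf_{n\to\infty}w_n(\tau,z)\ge v(z-2\eta). \tag{7.3}$$

*Comparison with $v^{n,h}$.* The solution on $\mathbb Z$ with data $w(ih+2\eta)$ starts above $v^{n,h}$ and is non-decreasing in time. It therefore dominates $v^{n,h}$ at $l$ and $m$, and hence everywhere.

The solution on $\mathbb Z$ with data $w(ih)$ starts below $v^{n,h}$. At $m$ it is at most $u(z_2)$. At $l$ it is at most $u(z_1)$ throughout $[0,\tau]$ for small $h$, by (7.1) and locally uniform convergence. So it lies below $v^{n,h}$ up to time $\tau$.

For $z_1+2\eta<z<z_2-2\eta$ we obtain

$$w_n(\tau,z)\le\liminf_{h\downarrow0}v^{n,h}_{\lceil z/h\rceil}(\tau)\le\limsup_{h\downarrow0}v^{n,h}_{\lceil z/h\rceil}(\tau)\le w_n(\tau,z+2\eta).$$

Now use (7.2) and (7.3), let $n\to\infty$, and then let $\eta\downarrow0$. □

**Proof of Lemma 3.4** Let $B_2=\infty$. By Lemma 2.2(i), imposing the cap $k$ costs at most

$$\sup\mathbb E\big[(U(X(\tau))-U(k))^+\big].$$

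By (2.3) and the growth bound on $U$, this is $O(x^\beta k^{\alpha-\beta})$. The second assertion follows.

For the first assertion, it now suffices to treat $B_1=0$ and $B_2<\infty$, and to show that for every $\theta>1$,

$$\lim_{\varepsilon\downarrow0}\Phi_{(U,[\varepsilon,B_2])}(\tau,x)\ge\Phi_P(\tau,x/\theta).$$

Subtracting a constant, we may assume $U\le0$. Let $X$ be a $J$-valued strategy with $X(0)=x/\theta$ and finite expected utility. Let $Y_\varepsilon$ be $\theta X$ stopped on leaving $(\varepsilon,B_2)$, and put $A_\varepsilon=\{\min_t\theta X(t)\le\varepsilon\}$. Then $Y_\varepsilon(\tau)\ge\varepsilon$ always, and $Y_\varepsilon(\tau)\ge X(\tau)$ outside $A_\varepsilon$.

Suppose $U(0)>-\infty$. Each path of $X$ either stays away from zero or ends at zero. So $Y_\varepsilon(\tau)\ge X(\tau)$ for all small $\varepsilon$, almost surely, and Fatou's lemma gives the claim.

Suppose $U(0)=-\infty$. Then $X(\tau)>0$ a.s., and

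$$\mathbb E[U(Y_\varepsilon(\tau))]\ge\mathbb E[U(X(\tau))]-|U(\varepsilon)|\,\mathbb P(A_\varepsilon).$$

Apply Lemma 2.2(ii) at the hitting time of $\varepsilon/\theta$. This gives

$$c_\theta|U(\varepsilon)|\,\mathbb P(A_\varepsilon)\le|U(\varepsilon)|\,\mathbb P(X(\tau)\le\varepsilon)\le\mathbb E\big[|U(X(\tau))|1_{\{X(\tau)\le\varepsilon\}}\big]\to0.\qquad\square$$

**Proof of Lemma 4.2** (i) Let $P$ be compact, let $\theta>1$ be close to $1$, and let $X$ be a $J$-valued strategy with horizon $\tau$ and $X(0)=x/\theta^2$. Consider $\theta X$ stopped at $B_2$. Almost surely, its value at time $\tau-\eta$ is at least $X(\tau)$ for all small $\eta$. Fatou's lemma and monotonicity give

$$\liminf_{\eta\downarrow0}\Phi_P(\tau-\eta,xe^{-\eta})\ge\Phi_P(\tau,x/\theta^2).$$

Let $\theta\downarrow1$ and use Theorem 4.1(i). The reverse inequality holds by monotonicity. For general $P$, use $\Phi_P\ge\Phi_{P^k}$ and Lemma 3.4.

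(ii) Let $P$ be compact and $n\ge\|\pi\|$. Away from the ends of the corridor, the step function $\bar v(\tau,z)=v^{n,h}_{\lceil z/h\rceil}(\tau)$ satisfies

$$\partial_\tau\bar v\ge q^+(\pi)\big(\bar v(\tau,z+h)-\bar v(\tau,z)\big)+q^-(\pi)\big(\bar v(\tau,z-h)-\bar v(\tau,z)\big).$$

Multiply by a non-negative test function $\varphi$, integrate, and move the derivative and the differences onto $\varphi$. The resulting difference expression in $\varphi$ converges uniformly to $(\mathcal L^\pi)^*\varphi$. By Lemma 3.3, Theorem 4.1(i) and bounded convergence, we may let $h\downarrow0$ and then $n\to\infty$. This proves (ii) for compact $P$, and Lemma 3.4 extends it to all investors.

(iii) The distributions $v_\tau$ and $v_z$ are non-negative, so they are Radon measures. Part (ii) with some $\pi\ne0$ shows that $\nu=v_{zz}$ is a Radon measure as well.

The rest is the usual slicing argument (compare Ambrosio et al. 2000, Sect. 3.11). On a compact rectangle, test $\nu$ against products $\varphi_1(\tau)\varphi_2(z)$, with $\varphi_2$ from a countable dense family. This shows that for a.e. $\tau$ the second derivative of $v(\tau,\cdot)$ is a measure $\nu_\tau$. Its mass is bounded by the density of the $\tau$-marginal of $|\nu|$, and $\nu=\nu_\tau(dz)\,d\tau$.

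For such $\tau$, the continuous function $v(\tau,\cdot)$ is a difference of convex functions. It thus has a second-order expansion at a.e. $z$, with second derivative equal to the density of $\nu_\tau$. The singular parts of the $\nu_\tau$ are carried by the measurable set where $|\nu_\tau|$ has infinite upper density. That set is null by Fubini's theorem. So the densities of $\nu_\tau$ and $\nu$ agree almost everywhere. The same reasoning applies to $v_z$. □
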